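# LoRA Generation Across Many Layers: The Lipschitz Cost of Producing Factors and the Value of Spare Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA meta-generation replaces fine-tuning with a map from tasks to adapter factors. Arabpour, Sáez de Ocáriz Borde and Kratsios showed that, under an injectivity assumption, an MLP can make this map nearly optimal with high probability. We determine how sensitive such a map must be. Suppose that tasks require updates of rank at most $r$ in $m$ layers of width $d$, and that the generated factors have inner dimension $R$, with $r\le R\le d/4$. Put $k=R-r+1$. To reach operator-norm error $\varepsilon$ in every layer with probability $1-\delta\ge 2/3$, the least Euclidean Lipschitz constant, in the worst case over task distributions, is
$$\frac{\sqrt{dR}}{k\sqrt\varepsilon}\Big(\frac m\delta\Big)^{1/k}$$
up to universal constants, except for a gap of $\sqrt{\log(em)}$ when $k=2$. For $R=r$, the lower bound comes from a direct product theorem that we prove by optimal transport. We also construct a linear example satisfying the hypotheses of their theorem in which, for $R=r$, the MLP needs a Lipschitz constant of order exactly $\varepsilon^{-3/2}$.

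## 1. Introduction

A Low-Rank Adapter (LoRA) stores a weight update as a product $BA$ of two thin matrices [1]. Arabpour et al. [2] generate adapters without gradient steps. They compute distances from a new dataset to stored datasets, turn the distances into weights, and average the stored adapter parameters. Their Theorem 1 provides an MLP whose mixture is within $\varepsilon$ of the best mixture with probability $1-\varepsilon$. Its proof uses Lusin's theorem, so it gives no bound on the sensitivity of the MLP.

Some sensitivity is unavoidable, because an update has many factorizations and there is no continuous way to choose one. In a model with many adapted layers, a generator could still hope to arrange that all layers fail on the same few tasks. This leads to our question:

<p align="center"><i>How stable can a LoRA generator be if it must succeed in all layers at once?</i></p>

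**Main Contribution.** Theorem 2 determines the optimal Lipschitz constant jointly in width, number of layers, rank, accuracy and confidence. The bounds match up to universal constants unless there is exactly one spare rank, where they differ by $\sqrt{\log(em)}$. Up to these factors, coordinating the layers gains nothing. Spare rank, in contrast, reduces the factor $m/\delta$ to its $k$-th root. Without spare rank, Theorem 1 shows that on random projection tasks the success probability decays exponentially in $m$. Theorem 3 transfers the bounds to the pipeline of [2], on an example where its oracle has zero risk.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes the generators, Section 5 states the guarantees, and Section 6 evaluates them at a typical scale. The proofs are in Appendix B.

## 2. Related Work

The product of averaged factors differs from the average of the products, a familiar problem in federated LoRA; see, for example, [3]. Our lower bounds apply to all Lipschitz generators, whether or not they average. Dym, Lawrence and Siegel [4] use topology to rule out continuous canonicalization for several group actions. The qualitative obstruction we use is a classical Stiefel–Whitney computation [5]. For one layer and rank one, our tube estimate is a coarse relative of Gromov's waist inequality [6]. Our concern is the dependence on the rank and the number of layers.

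The upper bound combines Procrustes alignment with a fixed random sketch. The effect of oversampling on failure probability is standard in randomized low-rank approximation [7], and Kressner and Lam [8] reuse one sketch across a family of matrices. We show that, for Lipschitz factorization, no other method does essentially better.

Independent layers need not fail independently. Building on Raz's counterexample to strong parallel repetition [9], Kindler, O'Donnell, Rao and Wigderson [10] block all non-contractible loops of the $m$-torus with a surface of area $O(\sqrt m)$ instead of $m$. Proposition 2 shows that a Lipschitz generator has no such saving. Its proof bounds the singular derivative of a transport map by a deficit, an idea used for isoperimetric stability by Figalli, Maggi and Pratelli [11].

## 3. Preliminaries

**Tasks and Adapters.** Fix integers $m\ge1$ and $1\le r\le R\le d/4$, and let $k=R-r+1$. A *task* is a tuple $M=(M_1,\dots,M_m)$ of real $d\times d$ matrices of rank at most $r$. An *adapter* is a tuple $\theta=(B_\ell,A_\ell)_{\ell\le m}$ with $B_\ell,A_\ell^\top\in\mathbb R^{d\times R}$. For matrices and tuples, $\|\cdot\|$ is the Euclidean norm of all entries.

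**Subspaces.** Let $\mathrm{Gr}$ be the Grassmannian of $r$-planes in $\mathbb R^d$, and let $P_V$ be the orthogonal projection onto $V$. Tangent vectors at $V$ are linear maps $V\to V^\perp$, with norm $\|\cdot\|$. Distance is the Euclidean norm of the principal angles, so
$$\|P_V-P_W\|\le\sqrt2\operatorname{dist}(V,W),\qquad v^\top P_Vv\ge1-\operatorname{dist}(V,W)^2\quad(v\in W,\ |v|=1).\tag{1}$$
Let $\widetilde{\mathrm{Gr}}$ be the double cover by oriented planes. Products carry the Riemannian product metric and the uniform probability measure $\mu$. On $\widetilde{\mathrm{Gr}}^m$, the isometry $\iota_\ell$ reverses the orientation of the $\ell$-th plane.

**Cycles.** Choose a layer $\ell$ and orthogonal subspaces $V_0,H$ of dimensions $r-1$ and $k+1$. Fix the planes in all other layers, and let the $\ell$-th plane be $V_0\oplus\mathbb Ry$, where $y$ ranges over the unit sphere of $H$. We call the resulting copy of $\mathbb{RP}^k$ in $\mathrm{Gr}^m$ a *cycle*. A tangent direction $\xi\in H\cap y^\perp$ corresponds to the tangent vector $\xi y^\top$ in layer $\ell$.

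## 4. LoRA Generation Pipelines

### 4.1 Setup

A *generator* is any map $\Phi$ from tasks to adapters. It sees the required updates exactly, and its factors in one layer may depend on all layers. It is *$\varepsilon$-accurate* at $M$ if
$$\max_\ell\|M_\ell-B_\ell A_\ell\|_{\rm op}\le\varepsilon .$$
Let $L^\star(\varepsilon,\delta)$ be the infimum of those $L$ for which every task distribution admits an $L$-Lipschitz generator that is $\varepsilon$-accurate with probability at least $1-\delta$. The generator may depend on the distribution. Returning $M$ itself would be exact and $1$-Lipschitz, so $L^\star$ measures the cost of producing factors.

### 4.2 Mixtures of Stored LoRAs: Neural Approach

Given a bank $(D_i,\theta_i)_{i\le K}$ and a metric $\rho$ on datasets, the pipeline of [2] returns
$$\sum_{i=1}^K\operatorname{softmin}\big(\hat f(\operatorname{align}(D))\big)_i\,\theta_i,\qquad \operatorname{align}(D)=(\rho(D,D_i))_{i\le K},\tag{2}$$
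where $\hat f$ is an MLP. As in their implementation, $\theta_i$ lists the entries of the adapter's factors. Their Assumption 1 requires that the dataset space be compact, that $\rho$ metrize weak convergence, and that $\operatorname{align}$ be injective. Their *oracle* is the adapter of least risk in the convex hull of the bank.

### 4.3 One Fixed Sketch: Anchored Approach

This generator treats each layer separately. Let $\psi(s)=\min\{s/\sqrt{2\varepsilon},\sqrt{2s}\}$ for $s\ge0$, and $\psi(s)=0$ otherwise. Fix $\Omega\in\mathbb R^{2d\times R}$ with orthonormal columns, and set
$$S=\psi\begin{pmatrix}0&M_\ell\\M_\ell^\top&0\end{pmatrix},\qquad \Omega^\top S=NQ^\top,\qquad \begin{pmatrix}B_\ell\\A_\ell^\top\end{pmatrix}=SQ.\tag{3}$$
Here $\psi$ acts on eigenvalues, and the middle identity is a polar decomposition, with $N\succeq0$ and $Q^\top Q=I_R$. We use (3) where $\Omega^\top$ is well conditioned on the range of $S$, and a Lipschitz extension elsewhere.

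## 5. Theoretical Guarantees

Write
$$\Psi(\varepsilon,\delta)=\frac{\sqrt{dR}}{k\sqrt\varepsilon}\Big(\frac m\delta\Big)^{1/k},\qquad \kappa=\begin{cases}\sqrt{\log(em)}&k=2,\\1&k\ne2.\end{cases}$$

### 5.1 Anchored Approach

**Proposition 1 (Upper Bound).** *Let $\varepsilon>0$ and $0<\delta<1$. For every task distribution, some anchored generator is $75\,\Psi(\varepsilon,\delta)$-Lipschitz and $\varepsilon$-accurate with probability at least $1-\delta$.*

*Proof.* See Appendix B.1.

### 5.2 Arbitrary Generators

The lower bounds rest on two geometric inequalities. The first handles $R=r$, and the second handles $R>r$.

**Proposition 2 (Separated Labels).** *Let $1\le r<d$ be arbitrary and let $t>0$. Let $G\subset\widetilde{\mathrm{Gr}}^m$ be closed and invariant under every $\iota_\ell$. Let $\sigma:G\to\{\pm1\}^m$ satisfy $\sigma_\ell\circ\iota_\ell=-\sigma_\ell$. Suppose that points whose labels differ in $j$ coordinates are at distance at least $t\sqrt j$. Then*
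$$\mu(G)\le\exp\big(-mt\sqrt{r(d-r)}/\pi\big).$$

*Proof.* See Appendix B.2.

The constant $1/\pi$ is optimal for $d=2$. Deleting two antipodal arcs of length $t$ from each circle leaves an admissible set of measure $(1-t/\pi)^m$.

**Proposition 3 (Tubes in Many Layers).** *Let $k\ge2$, and let the closed set $Z\subset\mathrm{Gr}^m$ meet every cycle. If its open $t$-neighbourhood has measure $\delta$, then*
$$(1-\delta)\,t\le107\,\kappa\,\frac{k}{\sqrt{dR}}\Big(\frac\delta m\Big)^{1/k}.$$

*Proof.* See Appendix B.3.

**Theorem 1 (Direct Product Without Spare Rank).** *Let $R=r$ and $M_\ell=4\varepsilon P_{V_\ell}$, with $V_1,\dots,V_m$ independent and uniform. Every $L$-Lipschitz generator is $\varepsilon$-accurate with probability at most*
$$\exp\Big(-\frac{m\sqrt{r(d-r)}}{4\sqrt{1+4\varepsilon L^2}}\Big).$$

**Theorem 2 (Optimal Sensitivity).** *For $r\le R\le d/4$, $\varepsilon>0$ and $0<\delta\le1/3$,*
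$$\frac{\Psi(\varepsilon,\delta)}{650\,\kappa}\le L^\star(\varepsilon,\delta)\le75\,\Psi(\varepsilon,\delta).$$

*Proof of both theorems.* See Appendix B.4.

### 5.3 Neural Approach

Let $\operatorname{Lip}_\infty$ denote the Lipschitz constant from $\ell_\infty$ to $\ell_\infty$.

**Theorem 3 (Limits of Cheap Fine-Tuning).** *There are a linear model with $m$ parallel LoRA layers, a Lipschitz loss, finite datasets $D_M$ indexed by tasks with $\|M\|\le1/4$, and a bank of $2md^2+1$ datasets with zero-risk adapters, such that Assumption 1 of [2] holds for $\rho=W_1$. Moreover, there are $\eta,C,\varepsilon_0>0$, depending only on $d,m,R$, such that the oracle has zero risk whenever $\|M\|\le\eta$, and the following hold for $0<\varepsilon\le\varepsilon_0$.*

1. *For some task distribution on $\{\|M\|\le\eta\}$, every $\hat f$ for which (2) has risk at most $\varepsilon$ with probability at least $1-\varepsilon$ satisfies*
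$$\operatorname{Lip}_\infty(\hat f)\ge\frac{m^{1/k}\sqrt{dR}}{650\,\kappa\,k}\;\varepsilon^{-1/2-1/k}.$$
2. *For every task distribution on that set, some ReLU MLP with $\operatorname{Lip}_\infty(\hat f)\le C\varepsilon^{-1/2-1/k}$ achieves this guarantee.*

*Proof.* See Appendix B.5.

The hard distribution depends on $\varepsilon$. Taking $\hat f$ to be a multiple of the identity, part 1 also bounds from below the inverse temperature of an attentional mixture.

## 6. Numerical Illustration

Take $m=32$, $d=4096$, $r=16$ and $\varepsilon=1/4$. By Theorem 1, a $100$-Lipschitz generator without spare rank succeeds on random projections with probability below $e^{-20}$. The table evaluates $\Psi$ at $\delta=0.01$. It omits the constants of Theorem 2, so it shows only the scaling.

| $R$ | 16 | 17 | 18 | 20 | 32 |
|---|---|---|---|---|---|
| $\Psi$ | $1.6\cdot10^6$ | $1.5\cdot10^4$ | $2.7\cdot10^3$ | $575$ | $68$ |

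## 7. Conclusion

Without spare rank, the sensitivity needed to generate LoRA factors grows linearly in the number of layers. About $\log(m/\delta)$ spare ranks make the factor $(m/\delta)^{1/k}$ bounded. These are worst-case statements over task distributions, and they do not restrict discontinuous methods such as retrieving a single adapter. We leave open whether the factor $\kappa$ can be removed, and whether Theorem 1 has an equally sharp analogue for $R>r$.

## Appendix A. Additional Background

**Matrix Inequalities.** A scalar Lipschitz function applied to symmetric matrices keeps its Lipschitz constant in $\|\cdot\|$. By [12],
$$\|(YY^\top)^{1/2}-(Y'Y'^\top)^{1/2}\|\le\sqrt2\,\|Y-Y'\|.\tag{4}$$
A standard Gaussian $p\times q$ matrix has expected operator norm at most $\sqrt p+\sqrt q$. For a standard Gaussian $R\times r$ matrix, the least singular value satisfies
$$\mathbb P(s_{\min}\le s)\le(es\sqrt R/k)^k.\tag{5}$$
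This follows from [7, Proposition A.3] for $r\ge2$, and from bounding the Gaussian density for $r=1$.

**Optimal Transport** [13, 14]. Let $\mu$ be normalized volume on a closed connected Riemannian manifold, and let $\mu(G)>0$. The optimal map from $\mu$ to $\mu(\cdot\mid G)$ for squared distance is unique almost everywhere. It has the form $T(x)=\exp_x(-\nabla\varphi(x))$ with $\varphi$ semiconcave. Let $J_s$ be the almost-everywhere Jacobian of $\exp(-s\nabla\varphi)$. Then $J_1=\mu(G)$, and under nonnegative Ricci curvature $J_s\ge J_1^s$ for $0\le s\le1$. Differentiating at $s=0$ gives, for the almost-everywhere Hessian,
$$\operatorname{tr}\nabla_a^2\varphi\le\log(1/\mu(G)).\tag{6}$$

**Bounded Variation** [15, Chapter 3]. The gradient of a semiconcave function is BV, and the singular part of its derivative is negative semidefinite. Outside a set of zero codimension-one measure, a BV map $u$ either has an approximate limit or jumps between values $u^\pm$ across a unit normal $\nu$. The jump part of $Du$ is $(u^+-u^-)\otimes\nu$ times surface measure. Lipschitz functions of BV maps are BV. The derivative of a finitely valued BV map consists only of its jump part.

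## Appendix B. Proofs

### B.1 Proof of Proposition 1

**Step 1 - Accuracy.** Put $\tau=\frac{k}{8e\sqrt{dR}}(\delta/m)^{1/k}\le1$. Call a matrix $M_\ell$ *regular* if $Y=\Omega^\top S$ satisfies $|Yz|\ge\tau|Sz|$ for all $z$.

Since $Y(I-QQ^\top)=0$, regularity gives $S(I-QQ^\top)=0$, and hence $(SQ)(SQ)^\top=S^2$. Let $M_\ell=\sum s_iu_iv_i^\top$ be a singular value decomposition. The upper right block of the last identity reads
$$B_\ell A_\ell=\sum_i\tfrac12\psi(s_i)^2u_iv_i^\top .$$
As $0\le s-\psi(s)^2/2\le\varepsilon$ for $s\ge0$, the error is at most $\varepsilon$.

**Step 2 - Lipschitz Constant.** The function $\psi$ is $(2\varepsilon)^{-1/2}$-Lipschitz, so $M_\ell\mapsto S$ is $\varepsilon^{-1/2}$-Lipschitz. For two regular matrices, we have
$$Y(Q-Q')=N-N'+(Y'-Y)Q'.$$
Regularity and (4) therefore give
$$\|SQ-S'Q'\|\le\tau^{-1}\|Y(Q-Q')\|+\|S-S'\|\le\frac{2+\sqrt2}{\tau}\|S-S'\|.$$
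Thus (3) is well defined on regular matrices and has Lipschitz constant at most $8e(2+\sqrt2)\Psi<75\Psi$. Extend it by Kirszbraun's theorem and apply it in each layer. Neither operation increases the constant.

**Step 3 - Choice of Sketch.** Let $\Gamma=\Omega F$ be the polar decomposition of a standard Gaussian $2d\times R$ matrix. The factors are independent, and Markov's inequality gives $\|F\|_{\rm op}\le4\sqrt d$ with probability at least $1/2$.

For fixed $M_\ell$, choose $r$ orthonormal columns $U$ whose span contains the range of $S$. Irregularity implies $s_{\min}(\Omega^\top U)<\tau$. Since $\Gamma^\top U=F\Omega^\top U$, independence and (5) give
$$\mathbb P_\Omega(M_\ell\text{ is irregular})\le2\,\mathbb P\big(s_{\min}(\Gamma^\top U)\le4\tau\sqrt d\big)\le2^{1-k}\delta/m.$$
Sum over layers and average over tasks. For some fixed $\Omega$, all layers are regular with probability at least $1-\delta$. ∎

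### B.2 Proof of Proposition 2

Assume $\mu(G)>0$. The manifold $\widetilde{\mathrm{Gr}}^m$ is a compact connected symmetric space of nonnegative curvature, and its exponential maps are $1$-Lipschitz. Let $T=\exp(-\nabla\varphi)$ be the optimal map to $\mu(\cdot\mid G)$, and put $u=\sigma\circ T$. By uniqueness, $T$ commutes almost everywhere with each $\iota_\ell$. Hence $u_\ell\circ\iota_\ell=-u_\ell$.

Let $\mathrm{TV}_\ell$ denote the total variation of the derivative in layer $\ell$. Both it and surface measure $dS$ are normalized by the total volume.

**Step 1 - The Jumps of the Transport Map.** The distributional Laplacian of $\varphi$ has total mass zero. By (6), its singular part, which is nonpositive, has absolute mass at most $\log(1/\mu(G))$.

On the jump set $J$ of $\nabla\varphi$, the matrix $(\nabla\varphi^+-\nabla\varphi^-)\otimes\nu$ is symmetric and negative semidefinite. Its trace is therefore $-|\nabla\varphi^+-\nabla\varphi^-|$. With $T^\pm=\exp_x(-\nabla\varphi^\pm)$, we obtain
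$$\int_J\operatorname{dist}(T^+,T^-)\,dS\le\int_J|\nabla\varphi^+-\nabla\varphi^-|\,dS\le\log\frac1{\mu(G)}.\tag{7}$$

**Step 2 - The Jumps of the Labels.** The hypothesis says that $\sigma:G\to\mathbb R^m$ is $(2/t)$-Lipschitz. Composing $T$ with a Lipschitz extension of $\sigma$ shows that $u$ is BV. It is finitely valued, so its derivative consists only of jumps.

Up to a null set, these jumps lie in $J$ and have the same normal. Since $G$ is closed, $T^\pm\in G$ and $u^\pm=\sigma(T^\pm)$. Write $\nu_\ell$ for the component of the unit normal in layer $\ell$. Cauchy–Schwarz and (7) give
$$\sum_\ell\mathrm{TV}_\ell(u_\ell)=\int_J\sum_\ell|u_\ell^+-u_\ell^-|\,|\nu_\ell|\,dS\le\int_J|u^+-u^-|\,dS\le\frac2t\log\frac1{\mu(G)}.\tag{8}$$

**Step 3 - The Cost of One Layer.** Let $v$ be smooth with $v\circ\iota_\ell=-v$. Draw $x\sim\mu$, and then independent uniform unit vectors $y\in V_\ell$ and $\xi\in V_\ell^\perp$. Rotating $y$ towards $\xi$ through the angle $\pi$ joins $x$ to $\iota_\ell x$.

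The law of the rotated triple $(x,y,\xi)$ is the same at every angle. Also $\mathbb E(\xi^\top Xy)^2=\|X\|^2/(r(d-r))$ for each fixed tangent vector $X$. Integrating along the rotation gives
$$2\int|v|\,d\mu\le\pi\,\mathbb E|\xi^\top(\nabla_\ell v)y|\le\frac{\pi\,\mathrm{TV}_\ell(v)}{\sqrt{r(d-r)}}.$$
Convolution with a smooth approximate identity on $SO(d)^m$ preserves oddness and does not increase $\mathrm{TV}_\ell$. The inequality therefore extends to $u_\ell$, giving $\mathrm{TV}_\ell(u_\ell)\ge\frac2\pi\sqrt{r(d-r)}$. Substitute this in (8). ∎

### B.3 Proof of Proposition 3

**Step 1 - An Inequality on the Sphere.** Let $h\ge0$ be bounded, measurable and even on $S^k$. Let $a$ be the uniform measure of $\{h>0\}$. Fix $y_0\in S^k$, and let $\omega$ be a uniform unit vector orthogonal to $y_0$. We claim that
$$\mathbb E_\omega\int_0^{\pi/2}h(y_0\cos s+\omega\sin s)\,ds\le\frac{3\pi}2\big(a\,\mathbb E_yh^{2k}\big)^{1/(2k)}.\tag{9}$$

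We may assume $a>0$. On the hemisphere around $y_0$, the variable $z=2s/\pi$ has density at least $\sin^{k-1}(\pi z/2)\ge z^{k-1}$. Put $\alpha=(k-1)/(2k-1)$. Hölder's inequality bounds the left side of (9) by
$$\frac\pi2(\mathbb E_yh^{2k})^{1/(2k)}\Big(\mathbb E_\omega\int_0^1\mathbf 1_{h>0}\,z^{-\alpha}dz\Big)^{1-1/(2k)}.$$
Split the last integral at $z_0=a^{1/k}$. The first part is at most $2z_0^{1-\alpha}$, and the second is at most $z_0^{1-\alpha-k}a=z_0^{1-\alpha}$. Their sum is at most $3a^{1/(2k-1)}$, which proves (9).

**Step 2 - Derivatives Along a Random Cycle.** Let $g=\min\{1,\operatorname{dist}(\cdot,Z)/t\}$. Then $\int g\,d\mu\ge1-\delta$ and $|\nabla g|\le1/t$. Moreover, $\nabla g$ vanishes almost everywhere outside a set of measure $\delta$.

Draw the layer $\ell$, the other planes, and $(V_0,H)$ uniformly. Let $q$ be the restriction of $g$ to this cycle, viewed as an even function on $S^k$. Draw a uniform $y\in S^k$ and a uniform unit tangent vector $\xi$ at $y$. The corresponding point $x$ has law $\mu$ and is independent of $\ell$. In particular, $g$ is almost surely differentiable there. Given $(x,\ell)$, the vectors $y$ and $\xi$ are independent and uniform on the unit spheres of $V_\ell$ and $V_\ell^\perp$.

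A coordinate of a uniform point of $S^{n-1}$ has $2k$-th moment $c(n)=\prod_{i=0}^{k-1}\frac{2i+1}{n+2i}$. Convexity in the squared singular values gives $\mathbb E|Xy|^{2k}\le c(r)\|X\|^{2k}$. Since $\partial_\xi q=\xi^\top(\nabla_\ell g)y$,
$$\mathbb E\big[|\nabla q(y)|^{2k}\mid x,\ell\big]\le\frac{c(r)c(d-r)}{c(k)}\|\nabla_\ell g\|^{2k}\le\big(\beta\|\nabla_\ell g\|\big)^{2k},\qquad\beta=\frac{\sqrt8\,k}{\sqrt{dR}}.\tag{10}$$
The last step uses $\frac{2i+1}{r+2i}\le\frac{2k}R$ and $\frac{k+2i}{d-r+2i}\le\frac{4k}d$ for $0\le i<k$.

**Step 3 - Decomposition by Scale.** For $j\ge0$, let $E_j$ be the event $2^{-j-1}<t\|\nabla_\ell g(x)\|\le2^{-j}$, and let $\delta_j$ be its probability. Since $\sum_\ell\|\nabla_\ell g\|^2\le t^{-2}$,
$$\delta_j\le\delta,\qquad\sum_j4^{-j}\delta_j\le4\delta/m.\tag{11}$$

On every cycle, $q$ vanishes at some $y_0$. Integrate $|\nabla q|$ along the meridians from $y_0$, and apply (9) to each $h_j=|\nabla q|\mathbf 1_{E_j}$. For almost every cycle, this gives
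$$\mathbb E_yq\le\frac{3\pi}2\sum_j\big(\mathbb P_y(E_j)\,\mathbb E_yh_j^{2k}\big)^{1/(2k)}.$$
Average over cycles. Jensen's inequality, Cauchy–Schwarz and (10) yield
$$1-\delta\le\frac{3\pi\beta}{2t}\sum_j2^{-j}\delta_j^{1/k}.$$

For $k\ge3$, (11) bounds the sum by
$$(4\delta/m)^{1/k}\sum_j2^{-j(1-2/k)}\le8(\delta/m)^{1/k}.$$
For $k=2$, put $j_0=\lceil\log_4m\rceil$. Use Cauchy–Schwarz for $j<j_0$, and $\delta_j\le\delta$ for the rest. The sum is at most $2(\sqrt{j_0}+1)\sqrt{\delta/m}\le4\kappa\sqrt{\delta/m}$. Since $12\pi\sqrt8<107$, the proposition follows. ∎

### B.4 Simultaneous Proof of Theorems 1 and 2

Proposition 1 gives the upper bound. For the lower bounds, replace $\Phi(M)$ by $\Phi(4\varepsilon M)/\sqrt{4\varepsilon}$. The required accuracy becomes $1/4$, and the Lipschitz constant becomes $\lambda=2L\sqrt\varepsilon$. Define $t>0$ by
$$t^{-2}=\tfrac43(1+\lambda^2).$$

**Step 1 - Accurate Factors Are Nondegenerate.** Put $C_\ell=A_\ell+B_\ell^\top$. The map $M\mapsto C=(C_\ell)_\ell$ is $\sqrt2\lambda$-Lipschitz. At an accurate task,
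$$|C_\ell v|^2\ge4v^\top B_\ell A_\ell v\ge4v^\top M_\ell v-|v|^2.\tag{12}$$
No bound on the size of the factors is needed here.

Identify $x=(V_\ell)_\ell\in\mathrm{Gr}^m$ with the task $(P_{V_\ell})_\ell$. Let $G$ be the closed set of accurate points. By (1) and (12),
$$\|C(x)-C(x')\|\le2\lambda\operatorname{dist}(x,x'),\qquad |C_\ell(x)v|^2+4\operatorname{dist}(V_\ell,W)^2\ge3,\tag{13}$$
where the second inequality holds for $x\in G$, any $r$-plane $W$, and any unit $v\in W$.

**Step 2 - No Spare Rank.** Let $R=r$, and lift $G$ to $\widetilde{\mathrm{Gr}}^m$. On $G$, the map $C_\ell(x):V_\ell\to\mathbb R^r$ is invertible. Let $\sigma_\ell(x)$ be the sign of its determinant. This sign is odd under $\iota_\ell$.

Suppose $\sigma_\ell(x)\ne\sigma_\ell(x')$. Join the oriented planes $V_\ell,V_\ell'$ by a minimizing geodesic $W_s$, $0\le s\le1$. The determinant of $(1-s)C_\ell(x)+sC_\ell(x')$ on $W_s$ changes sign, so this map kills a unit vector $v\in W_s$ for some $s$. Then $|C_\ell(x)v|\le\|C_\ell(x)-C_\ell(x')\|$, and (13) gives
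$$3\le\|C_\ell(x)-C_\ell(x')\|^2+4\operatorname{dist}(V_\ell,V_\ell')^2.$$
If $j$ labels differ, summing gives $3j\le4(1+\lambda^2)\operatorname{dist}(x,x')^2$. Proposition 2 therefore yields
$$\mu(G)\le\exp\big(-mt\sqrt{r(d-r)}/\pi\big).\tag{14}$$
Since $\sqrt3/(2\pi)>1/4$, this proves Theorem 1.

**Step 3 - Spare Rank.** Let $k\ge2$. Let $Z$ be the closed set on which some $C_\ell(x)$ fails to be injective on $V_\ell$. By (13), $\operatorname{dist}(G,Z)\ge t$.

The set $Z$ meets every cycle. Otherwise, $C_\ell$ would embed the bundle $V_0\oplus\gamma$ over $\mathbb{RP}^k$ in the trivial bundle of rank $R$, where $\gamma$ is the tautological line bundle. Its complement would have rank $k-1$ and total Stiefel–Whitney class $(1+w_1(\gamma))^{-1}$. This class is nonzero in degree $k$, a contradiction [5]. So Proposition 3 applies to $Z$.

**Step 4 - Conclusion.** Suppose $\mu(G)\ge1-\delta$ with $\delta\le1/3$, and put $p=\sqrt\varepsilon\,\Psi/(650\kappa)$. For $k=1$, use (14) and $-\log(1-\delta)\le3\delta/2$. For $k\ge2$, use Proposition 3. In both cases $1/t\ge4p$.

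If $p>1/\sqrt8$, this forces $\lambda^2>1/2$. Then $1/t\le2\lambda$, so $L\sqrt\varepsilon\ge p$, as required.

If $p\le1/\sqrt8$, use a different distribution: $M_1=vv^\top$ for a uniform unit vector $v$, with all other layers zero. Let $w$ be the projection of $v$ onto $\ker C_1(0)$. Since $\mathbb E(1-|w|^2)\le R/d\le1/4$, we have $|w|^2\ge1/2$ with probability at least $1/2$. A generator that succeeds with probability $2/3$ is accurate at some such $v$. There, (12) gives
$$2\lambda^2|w|^2\ge|C_1(M)w|^2\ge4|w|^4-|w|^2\ge|w|^2.$$
Hence $L\sqrt\varepsilon=\lambda/2\ge1/\sqrt8\ge p$. ∎

In the original scale, both cases use the generator only on tasks with $\|M\|\le4\varepsilon\sqrt{mr}$.

### B.5 Proof of Theorem 3

**Step 1 - Model and Data.** Stack the layers of $M$ into an $md\times d$ matrix. Let
$$f_\theta(x)=\tfrac12\mathbf 1+(B_\ell A_\ell x)_\ell,$$
with Euclidean distance as the loss. Put $b=1/4$. For $\|M\|\le b$, let $D_M$ be uniform on the $d$ points $(e_j,\frac12\mathbf 1+Me_j)$ of the unit cube.

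Moving mass between different inputs costs at least $\sqrt2$, so matching equal inputs is optimal. Thus
$$W_1(D_M,D_{M'})=\frac1d\sum_j|(M-M')e_j|\le\frac{\|M-M'\|}{\sqrt d}.\tag{15}$$
The risk of $\theta$ is the same sum with $M'=(B_\ell A_\ell)_\ell$. Consequently, risk at most $\varepsilon$ implies $d\varepsilon$-accuracy, and $\varepsilon$-accuracy implies risk at most $\sqrt m\,\varepsilon$.

**Step 2 - The Bank.** Store the zero task with the zero adapter. For each layer and each $i,j\le d$, store the two tasks equal to $\pm b\,e_ie_j^\top$ in that layer and zero elsewhere. Give them the adapters
$$B=s\sqrt b\,e_ie_a^\top,\qquad A=\pm s\sqrt b\,e_ae_j^\top$$
in that layer, and zero elsewhere. Here $(s,a)\in\{\pm1\}\times\{1,\dots,R\}$ is a fixed surjective function of $i+j\bmod d$.

Midpoints of these pairs give every signed coordinate direction of $B$. Averaging a stored adapter with the midpoint that cancels its $B$ gives every signed coordinate direction of $A$. The convex hull therefore contains a neighbourhood of zero. For small $\eta$, it contains an exact factorization of every task with $\|M\|\le\eta$, so the oracle has zero risk there.

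**Step 3 - Injectivity.** Let $c=Me_j$, and let $e$ be a coordinate vector of $\mathbb R^{md}$. By (15), differences of bank distances determine $\alpha_\pm=|c\mp be|-|c|$. These satisfy
$$\alpha_\pm^2+2|c|\alpha_\pm=b^2\mp2b\langle c,e\rangle,\qquad\alpha_++\alpha_-\ge2(b-|c|)\ge0.$$
If $\alpha_++\alpha_-=0$, then $|c|=b$. Otherwise, adding the two equations determines $|c|$. In either case, subtracting them determines $\langle c,e\rangle$.

Thus $\operatorname{align}$ is injective. Its inverse is Lipschitz for $\|M\|\le b/2$, where $\alpha_++\alpha_-\ge b$. The family is compact by (15), and $W_1$ metrizes weak convergence on the cube. So Assumption 1 of [2] holds.

**Step 4 - Lower Bound.** Softmin is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, and the stored adapters have norm less than $1$. By (15), the pipeline is a generator with Lipschitz constant at most $\operatorname{Lip}_\infty(\hat f)/\sqrt d$.

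Take $\varepsilon_0\le\min\{1/3,\ \eta/(4d\sqrt{mR})\}$. Appendix B.4, with accuracy $d\varepsilon$ and failure probability $\varepsilon$, gives
$$\operatorname{Lip}_\infty(\hat f)\ge\frac{\sqrt d\,\Psi(d\varepsilon,\varepsilon)}{650\kappa}.$$
This is part 1.

**Step 5 - Upper Bound.** Apply Proposition 1 with accuracy $\varepsilon/(2\sqrt m)$ and failure probability $\varepsilon$. On tasks whose layers are all regular, the risk is at most $\varepsilon/2$, and (3) gives $\|\theta\|^2\le2\sqrt{mr}\,\|M\|$.

Since zero is interior to the hull, adapters near zero have mixture weights $w(\theta)$ that are affine in $\theta$ and bounded away from zero. Choose $\eta\le b/2$ small enough that these weights are available for all the adapters just described. By Step 3, the map
$$h:\operatorname{align}(D_M)\mapsto-\log w(\Phi(M))$$
is $\Lambda$-Lipschitz in $\ell_\infty$ on these regular tasks, with $\Lambda\le C\varepsilon^{-1/2-1/k}$.

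Take a finite net $(z_n)$ of the bounded domain of $h$, and set
$$\hat f_i(z)=\min_n\big(h_i(z_n)+\Lambda\|z-z_n\|_\infty\big).$$
This is a ReLU network with $\operatorname{Lip}_\infty(\hat f)\le\Lambda$. It converges uniformly to $h$ as the net is refined. For a sufficiently fine net, the risk is at most $\varepsilon$ on all regular tasks, which proves part 2. ∎
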